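# On the Depth of Minimum-Width Networks for Vector-Valued Uniform Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

How deep must a network be if no layer may be wider than its output? For $k\ge 2d+2$, networks of width $k$ with ReLU, GELU, SiLU or Softplus activation were recently shown to approximate every continuous map $[0,1]^d\to\mathbb R^k$ uniformly, with no bound on the depth. We prove that for GELU and SiLU width $k$ suffices for all $k\ge 2d+1$, and that depth $O(\varepsilon^{-d/(2\alpha)}\log^3(1/\varepsilon))$ then gives error $\varepsilon$ on $\alpha$-Hölder maps. Up to the logarithms, ReLU networks of no fixed width do better. Softplus and Leaky-ReLU attain the same exponent at width $k\ge 2d+2$. ReLU itself does not: at that width, the depth it needs for Lipschitz maps lies between $\varepsilon^{-d+o(1)}$ and $\varepsilon^{-d-1-o(1)}$. For sufficiently small $\alpha$, it too attains the optimal exponent $d/(2\alpha)$.

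## 1 Introduction

Networks of bounded width approximate every continuous function when their depth is unrestricted (Hanin & Sellke, 2017; Kidger & Lyons, 2020). Let $W_\sigma(d,k)$ be the least width at which networks with activation $\sigma$ are dense in $C([0,1]^d,\mathbb R^k)$. It is always at least $k$ (Cai, 2023). Anonymous (2027, Theorem 9 and Corollary 10) proved that $W_\sigma(d,k)=k$ for $k\ge 2d+2$ whenever ReLU is a limit of affine rescalings of $\sigma$. That proof splits a diffeomorphism into an uncontrolled number of factors. It gives no depth bound and does not reach $k=2d+1$.

For wider networks the depth is well understood. Let $\mathcal H^\alpha$, $0<\alpha\le1$, consist of the maps $f:[0,1]^d\to[0,1]^k$ with $\|f(x)-f(x')\|\le\|x-x'\|^\alpha$, and put $D=d/\alpha$. Let $L_\sigma(m,\varepsilon)$ be the least depth at which $\sigma$-networks of width $m$ approximate every $f\in\mathcal H^\alpha$ uniformly within $\varepsilon$. For ReLU and every fixed $m$,
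$$L_\sigma(m,\varepsilon)\ge c\,\varepsilon^{-D/2},\tag{1}$$
and a large constant width attains this order (Yarotsky, 2018). The lower bound follows from the VC-dimension bound $O(L^2)$ at depth $L$ (Goldberg & Jerrum, 1995), so it also holds for Leaky-ReLU. We ask whether this rate survives at width $k$.

The answer depends on the activation. GELU and SiLU can compute in neurons that already hold data and restore the data afterwards. A ReLU neuron erases whatever it clips. As a result, the image of a width-$k$ ReLU network misses a few convex sets that fill almost all of $\mathbb R^k$.

**Contributions.** The notation $\tilde O$ hides powers of logarithms.

1. For GELU, SiLU and Mish and all $k\ge 2d+1$, we prove (Theorem 10)
$$\boxed{W_\sigma(d,k)=k,\qquad L_\sigma(k,\varepsilon)=\tilde O(\varepsilon^{-D/2}).}$$
The same holds for Softplus and Leaky-ReLU when $k\ge 2d+2$ (Theorem 12).
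2. For ReLU and $k\ge 2d+2$, we prove (Theorems 7 and 14)
$$\varepsilon^{-\min\{D,\,d+1\}+o(1)}\le L_{\rm ReLU}(k,\varepsilon)\le\tilde O\big(\varepsilon^{-D/2}+\varepsilon^{-\min\{D+1,\,2d+2\}}\big).$$
For $D\ge 4d+4$ the upper bound matches (1) up to logarithms.
3. For $k\ge 2d+1$, one more neuron gives $L_{\rm ReLU}(k+1,\varepsilon)=\tilde O(\varepsilon^{-D/2})$ (Corollary 4). For some Lipschitz targets this neuron reduces the depth exponentially (Remark 8).

**Relation to prior results.** *Width and depth.* Table 1 compares the bounds. Liu & Chen (2024) attain the optimal rate for scalar targets at width $d+O(1)$. Hernández & Zuazua (2026) obtain depth $O(\varepsilon^{-d})$ for $W^{1,p}$ targets at width $\max\{d,k\}+1$, in the $L^p$ norm. Width $k$ is known to suffice for $k\ge 2d+1$ for Leaky-ReLU (Hwang, 2025) and for residual networks with one-neuron branches (Zhou et al., 2026). Chu & Weinkove (2026) determine several minimum widths with $k\le d$.

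*Borrowed ideas.* We use the $2d+1$ shifted grids of Kolmogorov (1957), bit extraction (Bartlett et al., 1998), sawtooth compositions (Telgarsky, 2016), and the packing of data into one neuron (Park et al., 2021; Vardi et al., 2022). Lemma 1 adapts uncomputation (Bennett, 1973) and computing in occupied registers (Ben-Or & Cleve, 1992). Section 5.3 adapts the max–min strings of Hanin & Sellke (2017). Lemmas 5 and 6 build on Lemma 2 and Proposition 11 of Anonymous (2027).

Table 1: Depth for uniform error $\varepsilon$ on Lipschitz maps, with logarithms omitted.

| Activation | Width | Range | Depth | Source |
|---|---|---|---|---|
| ReLU | $d+k$ | all $d,k$ | at most $\varepsilon^{-d-1}$ | Hanin & Sellke (2017) |
| ReLU | large constant | all $d,k$ | $\varepsilon^{-d/2}$ | Yarotsky (2018) |
| ReLU, GELU, SiLU, Softplus | $k$ | $k\ge2d+2$ | finite | Anonymous (2027) |
| GELU, SiLU, Mish | $k$ | $k\ge2d+1$ | at most $\varepsilon^{-d/2}$ | Theorem 10 |
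| Softplus, Leaky-ReLU | $k$ | $k\ge2d+2$ | at most $\varepsilon^{-d/2}$ | Theorem 12 |
| ReLU | $k+1$ | $k\ge2d+1$ | $\varepsilon^{-d/2}$ | Corollary 4 |
| ReLU | $k$ | $k\ge2d+2$ | from $\varepsilon^{-d+o(1)}$ to $\varepsilon^{-d-1}$ | Theorems 7, 14 |

## 2 Preliminaries

A $\sigma$-network alternates affine maps with coordinatewise applications of $\sigma$. Its depth is the number of hidden layers, and its width is their largest size. We write $\rho(u)=\max\{u,0\}$ and $\langle u\rangle=\operatorname{dist}(u,\mathbb Z)$. The maximum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. Constants may depend on the dimensions, $\alpha$ and $\sigma$.

For integers $M,n\ge2$, a continuous $f:[0,1]^d\to[0,1]^k$ is *$(M,n)$-regular* if $\|f(x)-f(x')\|\le1/n$ whenever $\|x-x'\|\le1/M$. Given $n$, every continuous $f$ is $(M,n)$-regular for some $M$. On $\mathcal H^\alpha$ one can take $M=\lceil n^{1/\alpha}\rceil$. The upper bounds of Section 1 follow from the theorems below with $n$ of order $1/\varepsilon$.

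We call the coordinates of $\mathbb R^m$ *registers*. For an affine function $\ell$ with linear part $\ell'$, a *gate* is a map $z\mapsto z+v\rho(\ell(z))$. On a compact set, a gate is one ReLU layer of width $m+1$. A *shear by $g$* is a map $z\mapsto z+v\,g(\ell(z))$ with $\ell'(v)=0$. To apply $g$ *in place* is to replace one register $z_i$ by $g(z_i)$.

A continuous map $\mathbb R^m\to\mathbb R^m$ has *gate cost* at most $T$ if, on each compact set, it is a uniform limit of compositions of affine maps and at most $T$ gates. Its *$\sigma$-cost* is defined in the same way, with $\sigma$-layers of width $m$ in place of gates. Both costs are subadditive under composition, and cost bounds pass to locally uniform limits.

A *chain* of length $T$ is a composition of $T$ functions $u\mapsto au+b+c\rho(u-e)$. We use two examples.

- An increasing piecewise affine bijection with $T\ge1$ breakpoints is a chain of length $T$: introduce the changes of slope one at a time.
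- On $[-2^j,2^j]$, the function $\langle\cdot\rangle$ is a chain of length $j+2$: apply $|u|$, then $u\mapsto2^i-|u-2^i|$ for $i=j-1,\dots,-1$.

**Lemma 1** (Composing shears). *Let $m\ge3$. For either cost, if the shears by continuous functions $g_1,\dots,g_T$ cost at most $1$, then shears by $g=g_T\circ\dots\circ g_1$ cost at most $2T$.*

*Proof.* After an affine change of coordinates, we must add $g(z_1)$ to $z_3$. For $\eta>0$, the bijection $H_t(u,u')=(g_t(u)+\eta u',u)$ and its inverse are shears by $g_t$ composed with affine maps. Apply $H=H_T\circ\dots\circ H_1$ to $(z_1,z_2)$, add the first component of the result to $z_3$, and apply $H^{-1}$. This restores $(z_1,z_2)$ exactly. As $\eta\to0$, the added term tends to $g(z_1)$ locally uniformly. □

## 3 One extra neuron gives the optimal depth

This section shows that $2d+1$ registers can run a digital computation on a continuous input, with small error at every point of the cube.

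A *procedure* is a fixed list of instructions acting on $S$ bits, which initially hold the input and zeros. A *Boolean instruction* overwrites a bit by a function of two bits and takes time $1$. A *lookup* reads a $q$-bit address, overwrites another bit by the corresponding entry of a fixed table, and takes time $2^{q/2}$. Arithmetic and comparisons on $s$-bit numbers take time and memory $s^{O(1)}$.

**Theorem 2** (Computing with gates). *Let $m\ge2d+1$, let $N$ and $B$ be powers of two, and let $G:[0,1]^d\to[0,1]^m$. Suppose that a procedure with $S$ bits and time $T$ maps each $a\in\{0,\dots,N\}^d$ to $g(a)\in\{0,\dots,B\}^m$, where*
$$\|g(a)-BG(x)\|\le3\quad\text{whenever }\|Nx-a\|\le1.$$
*Then some map $\Psi$ of gate cost $O(S^2(S+T))$ satisfies $\|\Psi(x,0)-G(x)\|\le(8d+12)/B$ on $[0,1]^d$.*

*Proof sketch.* Each of $2d+1$ registers is given the label of a grid point near $x$. Continuity forces some labels to be wrong, but at most $d$ are wrong at any $x$. Each register then runs the procedure on its own digits. Finally, the correct registers outvote the others. Appendix A gives the full proof. The vote is needed again in Section 5, so we prove it here.

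**Lemma 3** (Voting). *Let $m\ge2d+1$, $i\le m$, $R\ge1$ and $\delta>0$. There is a map that changes only $z_i$, composed of $O(1)$ affine maps, in-place applications of $\rho$, and shears by chains of length $O(\log 2R)$, with the following property. Suppose that $|z_j|\le2$ for $j\le2d+1$, that $\theta\in[0,1]$, and that $\langle Rz_j-\theta/4\rangle\le\delta$ for all $j$ in a set $\mathcal G\subset\{1,\dots,2d+1\}$ of size at least $d+1$. Then:*

*(a) the new value of $z_i$ lies between its old value and $\theta$;*

*(b) $z_i$ is unchanged if $|z_i-\theta|\le4\delta$;*

*(c) if $i\notin\mathcal G$, the new value is within $(8d+12)\delta$ of $\theta$.*

*Proof.* For each $A\subset\{1,\dots,2d+1\}\setminus\{i\}$ of size $d+1$, with least element $a$, put
$$\psi_A^\pm=4\langle Rz_a\rangle\pm\Big(8\delta+4\sum_{j\in A}\langle Rz_j-Rz_a\rangle\Big).$$
For these sets in turn, replace $z_i$ by $\min\{\max\{z_i,\psi_A^-\},\psi_A^+\}$. This has the required form, since $\max\{z_i,\psi\}=\rho(z_i-\psi)+\psi$.

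Every $A$ contains some $j\in\mathcal G$, and then $|4\langle Rz_a\rangle-\theta|\le4\langle Rz_j-Rz_a\rangle+4\delta$. Hence $\psi_A^-\le\theta-4\delta$ and $\psi_A^+\ge\theta+4\delta$, which gives (a) and (b). If $i\notin\mathcal G$, some $A$ lies inside $\mathcal G$. For that set $|\psi_A^\pm-\theta|\le(8d+12)\delta$, and later steps only move $z_i$ towards $\theta$. □

**Corollary 4** (Width $k+1$). *Let $k\ge2d+1$. Every $(M,n)$-regular map is within $O(1/n)$ of $x\mapsto\Psi(x,0)$ for some $\Psi:\mathbb R^k\to\mathbb R^k$ of gate cost $O(M^{d/2}\log^3(Mn))$. Hence ReLU networks of width $k+1$ and this depth achieve error $O(1/n)$.*

*Proof.* Take powers of two $N\in[M,2M)$ and $B\in(n/2,n]$, and let $g(a)=\lfloor Bf(a/N)\rfloor$. Each of its $O(\log n)$ bits is one lookup of time $O(M^{d/2})$. Apply Theorem 2 with $S=O(\log(Mn))$. □

## 4 ReLU needs more depth at width $k$

This section shows that ReLU cannot keep the depth of Corollary 4 without the extra neuron. Throughout, $k>d$, and a *flat* is an affine subspace of $\mathbb R^k$ of dimension $k-d-1$.

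**Lemma 5** (Convex holes). *Every ReLU network $\mathbb R^d\to\mathbb R^k$ of width at most $k$ and depth $L$ is a uniform limit, on the cube, of continuous maps whose images each miss a dense union of at most $kL+2$ open convex sets.*

**Lemma 6** (Forcing thin holes). *For each $\lambda>0$ there are a Lipschitz map $g:[0,1]^d\to\mathbb R^k$ and $\eta>0$ with the following property. If a convex set $V$ misses the image of a continuous map within $\eta$ of $g$, then $V\cap[-1,1]^k$ lies within Euclidean distance $\lambda$ of a flat.*

**Theorem 7** (Depth lower bound). *For every $0<\gamma<\min\{d/\alpha,\,d+1\}$ there are $f\in\mathcal H^\alpha$ and $c>0$ such that, for all small $\varepsilon$, every ReLU network of width at most $k$ within $\varepsilon$ of $f$ has depth at least $c\,\varepsilon^{-\gamma}$.*

*Proof idea.* The target is self-similar. It contains the map of Lemma 6 and many small copies of itself in random positions. A hole must be thin, so it meets few of these copies, and the same is true inside each copy. Since the holes are dense, there must be many of them. The proofs are in Appendix B.

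**Remark 8** (An exponential gap). Let $\alpha=1$ and $k\ge2d+1$. Appendix B also shows that $f$ can be chosen computable within $\varepsilon$ in time and memory $\log^{O(1)}(1/\varepsilon)$. By Theorem 2, this target needs only polylogarithmic depth for ReLU at width $k+1$. By Lemma 9 below, the same holds for GELU and SiLU at width $k$.

## 5 Depth bounds at the minimum width

This section proves the main results. For GELU and SiLU, gates need no extra neuron. For the other activations, we compute $k-1$ outputs with gates and hide the last output in their low-order digits.

### 5.1 GELU and SiLU simulate gates without an extra neuron

An *affine rescaling* of $\sigma$ is a function $u\mapsto a\sigma(bu+c)+e$. Consider two conditions on a continuous activation.

- **(E)** Some affine rescalings $\sigma_i$ and nonzero numbers $\kappa_i\to0$ satisfy $(\sigma_i(u)-u)/\kappa_i\to e^{-u}$ locally uniformly.
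- **(Q)** The function $u^2$ is a locally uniform limit of affine rescalings of $\sigma$.

GELU, SiLU, Mish and Softplus satisfy (E). Put $r(x)=\sigma(x)-x$, and let $b=1/a,\,1,\,1/2,\,1$ respectively. As $a\to\infty$, we have $r(a+bu)/r(a)\to e^{-u}$ and $r(a)/b\to0$, so the rescalings $(\sigma(a+bu)-a)/b$ work.

The first three also satisfy (Q). Each equals $xF(x)$ with $F$ log-concave, so $(\log|\sigma|)''<0$ on $x<0$. Hence $\sigma''\ne0$ at the minimum of $\sigma$, and Taylor expansion there gives (Q).

**Lemma 9** (Gates at width $m$). *Let $m\ge3$. Under (E), shears by $\rho$ have $\sigma$-cost at most $8$. Under (E) and (Q), all gates have uniformly bounded $\sigma$-cost.*

*Proof.* Since $\sigma_i$ tends to the identity, any limit of affine rescalings of $\sigma$ can be applied in place at cost $1$.

*Step 1: shears.* Subtract $u/\kappa_i$ from $v$, apply $\sigma_i$ to $u$, and add the new first register divided by $\kappa_i$ to the second. The result tends to $(u,v+e^{-u})$. By Lemma 1, shears by $\exp(\eta u-e^{-Ku})$ cost at most $4$ for all $\eta$ and $K$. As $\eta\to0$ and $K\to\infty$,
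$$\frac{\exp(\eta u-e^{-Ku})-\exp(-e^{-Ku})}{\eta}\longrightarrow\rho(u)$$
locally uniformly. This proves the first claim.

*Step 2: invertible gates.* Fix $0<a<b$. For a state $(u,v)$ put $c=\min\{\max\{u,a\},b\}$ and $\nu=\eta v$, with $\eta$ so small that $|\nu|<a$. Two shears by $\rho$, affine maps, and one in-place square produce
$$(x,y)=\big(u-c+\nu,\ (c-\nu)^2\big).$$
For $e\in\{a,b\}$ consider the affine function
$$\ell_e=y+2ex-e^2=(c-e)(c+e-2\nu)+2e(u-c)+\nu^2.$$
The last expression shows that
$$\rho(\ell_b)=2b\rho(u-b)+O(\nu^2),\qquad\rho(-\ell_a)=2a\rho(a-u)+O(\nu^2).$$
Add $(-\frac1{2b},1)\rho(\ell_b)$ to $(x,y)$. This increases $\ell_a$ by $(1-a/b)\rho(\ell_b)$, so the second formula still holds. Then add $(\frac1{2a},-1)\rho(-\ell_a)$. Both operations are shears, and they leave
$$x=\nu+O(\nu^2),\qquad y=q(u)+O(\nu),\qquad q(u)=c^2+2b\rho(u-b)-2a\rho(a-u).$$
Divide $x$ by $\eta$, swap the registers, and let $\eta\to0$. This applies $q$ in place at a cost independent of $a$ and $b$.

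As $K\to\infty$, $q(Ku)/(2K)\to b\rho(u)-a\rho(-u)$. With reflections we obtain every increasing two-piece bijection. A gate is either a shear or affinely conjugate to the in-place map $u\mapsto u+\ell'(v)\rho(u)$. So all gates with $\ell'(v)>-1$ have uniformly bounded cost.

*Step 3: folds.* Work on a compact set where $|u|\le R$, and take $\nu=\eta v$ with $|\nu|<1/2$. Start from $(x,y)=(-\nu,u)$. Add $(1/R,-1)\rho(x+y-1)$ and then $(1/R,1)\rho(x-y-1)$. The second gate is inactive whenever the first is active. After squaring $y$ we have
$$x=-\nu+e/R,\qquad y=\min\{|u|,1+\nu\}^2,\qquad e=\rho(|u|-1-\nu).$$
Hence $\rho(y+2x-1)=2e/R+O(\nu^2)$. Adding $(-\frac12,R)\rho(y+2x-1)$ leaves
$$x=-\nu+O(\nu^2),\qquad y=h(u)+O(\nu),\qquad h(u)=\min\{|u|,1\}^2+2\rho(|u|-1).$$
Step 2 covers all three gates used here. Letting $\eta\to0$ as before, we can apply $h$ in place at a cost independent of $R$. The same holds for $|u|=\lim h(Ku)/(2K)$. Composing $|u|$ with increasing two-piece bijections and affine maps gives the gates with $\ell'(v)<-1$. Those with $\ell'(v)=-1$ are limits. □

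**Theorem 10** (GELU, SiLU and Mish). *Let $\sigma$ satisfy (E) and (Q), and let $k\ge2d+1$. Every $(M,n)$-regular map is within $O(1/n)$ of a $\sigma$-network of width $k$ and depth $O(M^{d/2}\log^3(Mn))$. In particular, $W_\sigma(d,k)=k$.*

*Proof.* Apply Lemma 9 to each gate in Corollary 4. □

### 5.2 Hiding the last output

From now on $k\ge2d+2$, $p=2d+1$, and $f$ is $(M,n)$-regular. Write $f=(f',f'',f_k)$, where $f'$ consists of the first $p$ components. Let $\hat f$ be the multilinear interpolant of the values $\lfloor nf(a/M)\rfloor/n$ at the grid points $a/M$. It is $O(M)$-Lipschitz and within $2/n$ of $f$. Let $\Sigma\subset\mathbb R^p$ be the set of points with at least $d+1$ integer coordinates.

**Lemma 11** (Moving onto $\Sigma$). *Suppose that $h:[0,1]^d\to\mathbb R^p$ has size $O(n)$ and varies by $O(1)$ over distance $1/M$. There is an $O(M)$-Lipschitz map $Z:[0,1]^d\to\Sigma$ within $O(1)$ of $h$. At dyadic points with $O(\log(Mn))$ digits, a procedure with $\log^{O(1)}(Mn)$ bits evaluates $Z$ and $\hat f$ exactly in time $\tilde O(M^{d/2})$.*

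*Proof.* Let $\hat h_j:[0,M]^d\to\mathbb R$ interpolate the integers $\lfloor h_j(a/M)\rfloor$ multilinearly. On each interval $[l,l+1]$, $l\in\mathbb Z$, let $r_j$ rise linearly from $l$ to $l+1$ on $[l+\frac{j-1}p,l+\frac jp]$ and be constant on either side. Put
$$Z_j(x)=\hat h_j\big(r_j(Mx_1),\dots,r_j(Mx_d)\big).$$
For each $i$, at most one of the numbers $r_j(Mx_i)$ is not an integer. So at least $d+1$ of the $Z_j(x)$ are integers. Neighboring table entries differ by $O(1)$, which gives the two estimates. Evaluation takes $O(\log n)$ lookups in tables of size $O(M^d)$, and arithmetic on numbers with $O(\log(Mn))$ digits. □

**Theorem 12** (Softplus and Leaky-ReLU). *Let $\sigma$ be Softplus or Leaky-ReLU with a fixed slope $\beta\in(0,1)$, and let $k\ge2d+2$. Every $(M,n)$-regular map is within $O(1/n)$ of a $\sigma$-network of width $k$ and depth $\tilde O(M^{d/2})$.*

*Proof.* Shears by $\rho$ have bounded $\sigma$-cost. For Softplus this is Lemma 9. For Leaky-ReLU, $\sigma(u)/\beta=u+\kappa\rho(u)$ with $\kappa=1/\beta-1$. The construction in Step 1 of that lemma therefore gives $(\sigma(u)/\beta,\,v+\rho(u))$ exactly, and a second layer restores $u$ because $\sigma^{-1}(u)=-\sigma(-u)/\beta$.

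Consequently, gates on the first $k-1$ registers have bounded cost: clear $z_k$, shear $\rho(\ell(z))$ into it, and apply an affine map.

Apply Lemma 11 to $h=nf'$ and put
$$G=\Big(\tfrac1n\big(Z+\tfrac14\hat f_k\mathbf 1\big),\ \hat f''\Big)\in[0,\tfrac98]^{k-1}.$$
This map is $O(M)$-Lipschitz and within $O(1/n)$ of $(f',f'')$. After rescaling its range, Theorem 2 with $B$ of order $n^2$ and $N$ of order $Mn^2$ computes it within $n^{-2}$ at cost $\tilde O(M^{d/2})$.

Now $\langle nz_j-\hat f_k/4\rangle\le1/n$ for at least $d+1$ indices $j\le p$. Clear $z_k$ and apply Lemma 3 with $i=k$, $R=n$ and $\delta=1/n$. This gives $z_k=\hat f_k+O(1/n)$. The shears involved cost $O(\log n)$ by Lemma 1.

It remains to implement the $O(1)$ in-place applications of $\rho$. For Softplus, $\rho$ is a limit of affine rescalings. For Leaky-ReLU, replace $\rho$ by $O(\log n)$ iterations of $\sigma$. The arguments are bounded and the later steps are $1$-Lipschitz in $z_k$, so this adds an error $O(1/n)$. □

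### 5.3 Reading the hidden output with one ReLU neuron

ReLU needs a different decoder. While the other registers are copied, the last neuron can repeatedly be replaced by its maximum or minimum with an affine function of them. We build such a string that increases across every sheet of a prescribed part of $\Sigma$.

Define an invertible linear map $\Theta$ of $\mathbb R^p$ by
$$\Theta^{-1}\zeta=\frac{\zeta_1}{64}\mathbf 1+\frac1{2048}(0,\zeta_2,\dots,\zeta_p).$$
Then
$$\zeta,\zeta'\in\Theta\Sigma,\quad|\zeta-\zeta'|\le32\quad\Longrightarrow\quad|\zeta_1-\zeta_1'|\le1.\tag{2}$$
Indeed, two points of $\Sigma$ have an integer coordinate at a common index. That coordinate of $\Theta^{-1}(\zeta-\zeta')$ is an integer of absolute value below $1$. So it vanishes, which gives (2).

Write $\zeta=(w,\tau)\in\mathbb R^{p-1}\times\mathbb R$. Fix a finite set $\mathcal N\subset\Theta\Sigma$ and $n\ge83$. For each $\zeta'=(w',\tau')\in\mathcal N$ and each integer $j$ with $|j-n\tau'|\le2n$, put
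$$\ell^\pm_{\zeta',j}(w,\tau)=n\tau-j-|w-w'\mp5e_1|^2.$$
Start from $\phi=0$ and run through the pairs $(\zeta',j)$ in order of nondecreasing $j$. For each pair, first replace $\phi$ by $\max\{\phi,\ell^+\}$ and then by $\min\{\phi,-\ell^-\}$. Finally, clip $\phi$ to $[-1,1]$. There are $O(n|\mathcal N|)$ updates.

**Lemma 13** (Monotone crossing). *Let $\zeta\in\Theta\Sigma$ be within Euclidean distance $1$ of $\mathcal N$, and let $0\le y\le\frac12$. The function $c\mapsto\phi(\zeta+ce_1)$ is nondecreasing on $[-3,3]$ and equals $y$ at a unique point $c^*$. For all $c\in[-3,3]$,*
$$|c-c^*|\le12\,|\phi(\zeta+ce_1)-y|.\tag{3}$$

*Proof.* Clipping commutes with maxima and minima, so we may clip after each update. Call $u=n\tau-j$ the *age* of an update. Ages are nonincreasing along the string, and on the segment
$$\ell^\pm=u-|w-w'+(c\mp5)e_1|^2.$$
Fix $\zeta^0\in\mathcal N$ within distance $1$ of $\zeta$. Every $j$ of age in $[0,83]$ is paired with $\zeta^0$.

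At the pair $(\zeta^0,j)$ of age in $[82,83)$, we have $\ell^+\ge82-9^2=1$ on the whole segment. All earlier updates are therefore irrelevant, and we may start the string with this $\ell^+$.

Among this function and the later ones, call $\ell^\pm$ *active* if it exceeds $-1$ somewhere on the segment. Inactive functions have no effect. An active one has $-1<u<83$. Hence $|w-w'|<\sqrt{84}+8$ and $|\tau-\tau'|\le3$, so $|w_1-w_1'|\le1$ by (2). Differentiating in $c$ shows that every active $\ell^+$ and $-\ell^-$ has slope at least $2$ on $[-3,3]$. So $\phi$ is there the clipping of a continuous function of slope at least $2$.

At the pair $(\zeta^0,j)$ of age in $[10,11)$, we have $\ell^+\ge10-3^2=1$ at $c=3$. Every subsequent active $\ell^-$ is at most $11-7^2$ at that point. Thus $\phi=1$ at $c=3$, and symmetrically $\phi=-1$ at $c=-3$. So $c^*$ exists and is unique, and
$$|\phi(\zeta+ce_1)-y|\ge\min\{\tfrac12,\,2|c-c^*|\}\ge|c-c^*|/12.\qquad\square$$

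### 5.4 From the decoder to all targets

**Theorem 14** (ReLU). *Let $k\ge2d+2$. Every $(M,n)$-regular map is within $O(1/n)$ of a ReLU network of width $k$ and depth*
$$\big(M^{d/2}+n\min\{M^d,n^{2d+1}\}\big)\log^{O(1)}(Mn).$$

*Proof.* We may assume $n\ge83$. Put $\Phi(w,t)=(w,\,t+|w|^2/n)$. Both $\Phi$ and $\Phi^{-1}$ are $O(1)$-Lipschitz on balls of radius $O(n)$ about the origin. Every $\ell^\pm\circ\Phi$ is affine, because the terms $|w|^2$ cancel.

*The decoder.* Apply Lemma 11 to $h=\Theta^{-1}\Phi(nf')$ and put $\zeta(x)=\Theta Z(x)$. Choose powers of two $B$ and $N$, with $B$ of order $n^3$ and $N/(MB)$ a large constant up to a factor of two. Let $\mathcal N$ be a maximal $\frac12$-separated subset of $\{\zeta(a/N):a\in\{0,\dots,N\}^d\}$. The map $\zeta$ is $O(M)$-Lipschitz and has size $O(n)$. So every $\zeta(x)$ is within distance $1$ of $\mathcal N$, and $|\mathcal N|=O(\min\{M^d,n^p\})$.

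For $z=(z',z'')\in\mathbb R^{k-1}$ define
$$U(z)=\big(z,\ 2\phi(\Phi(nz'))\big).$$
Its last component is a string of $O(n|\mathcal N|)$ maxima and minima with affine functions whose gradients are $O(n^2)$. So $U$ is $O(n^2)$-Lipschitz. On compact sets it is a ReLU network of width $k$ and depth $O(n|\mathcal N|)$.

*The encoder.* By Lemma 13, a unique $c(x)\in[-3,3]$ satisfies $\phi(\zeta(x)+c(x)e_1)=\hat f_k(x)/2$. On the relevant ball $\phi$ is $O(n)$-Lipschitz. Applying (3) at $\zeta(x)$ with $c=c(x')$ shows that $c$ is $O(nM)$-Lipschitz. Hence
$$G(x)=\Big(\tfrac1n\Phi^{-1}\big(\zeta(x)+c(x)e_1\big),\ \hat f''(x)\Big)$$
is $O(M)$-Lipschitz and within $O(1/n)$ of $(f',f'')$. By construction, $U\circ G=(G,\hat f_k)$.

*Computing the encoder.* Given $x=a/N$, compute $\zeta(x)$ and $\hat f(x)$ by Lemma 11. Then locate $c(x)$ by $O(\log n)$ bisection steps. Each step evaluates $\phi$ in one pass through the updates. Their coefficients are built into the instructions, and only the running value is kept. All numbers involved have $O(\log(Mn))$ digits over a common denominator. So a procedure with $\log^{O(1)}(Mn)$ bits evaluates $G(a/N)$ within $1/B$ in time $\tilde O(M^{d/2}+n|\mathcal N|)$.

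Rescale the range of $G$ and apply Theorem 2 with $m=k-1$. This gives a ReLU network $F$ of width $k$ and depth $\tilde O(M^{d/2}+n|\mathcal N|)$ with $\|F-G\|=O(n^{-3})$. Then $U\circ F$ has width $k$ and is within $O(1/n)$ of $f$. □

Theorem 14 holds with the same depth for every activation that has ReLU as a limit of affine rescalings, since a ReLU layer then has $\sigma$-cost $1$.

## 6 Limitations and conclusion

The ReLU exponent at width $k$ is determined exactly only for $\alpha\le d/(4d+4)$. For Lipschitz maps we place it in $[d,d+1]$. Our upper bounds at width $k=2d+1$ require (E) and (Q), so they do not cover ReLU or Softplus. The lower bound (1) is not claimed for smooth activations. The constructions use very large and very precise weights, and they say nothing about training.

For GELU, SiLU, Softplus and Leaky-ReLU, in the stated ranges, reducing the width all the way to the output dimension costs only logarithmic factors against the best fixed-width ReLU rate. For ReLU on Lipschitz maps, removing the last spare neuron at least doubles the depth exponent.

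## A Proof of Theorem 2: computing with gates

### A.1 Running a procedure in one register

We identify a word of bits with the integer it represents.

**Lemma 15** (Procedures are chains). *On $\{0,\dots,2^S-1\}$, a procedure with $S$ bits and time $T$ agrees with a chain of length $O(S^2T)$.*

*Proof.* Suppose that $g$ is affine with positive slope on each of the disjoint compact intervals $I_1<\dots<I_P$. Then $g$ agrees there with a chain of length $O(P)$. To see this, normalize its values to lie in $[0,\frac12]$. The function equal to $g+i$ on $I_i$ extends to an increasing piecewise affine bijection with at most $2P$ breakpoints. Applying $\langle\cdot\rangle$ recovers $g$.

Now split a word of length $\Lambda$ into a $q$-bit prefix and a suffix. Any map that, for each prefix, is an increasing affine function of the suffix is thus a chain of length $O(2^q)$. In particular, rotating the word by one place and rewriting its first three bits have length $O(1)$. Alternating a swap of the first two bits with a rotation carries one bit past the others. So one bit can be moved to any position with length $O(\Lambda)$. A Boolean instruction also has length $O(\Lambda)$: move its bits to the front, rewrite, and move them back.

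Consider a lookup with a $q$-bit address and target bit $b$. Split the address into halves $i,j<J=2^{\lceil q/2\rceil}$. Let $R_i$ be row $i$ of the table, read as a $J$-bit word.

1. Append $2J$ zeros, move $i$ to the front, and add $R_i$.
2. Move the original bits so that the word reads $(j,b,0^J,R_i,\text{rest})$.
3. Multiply the suffix after $(j,b)$ by $2^j$. Entry $j$ of $R_i$ now sits where $R_i$ began. Copy it into $b$.
4. Undo the multiplication, the moves, the addition and the padding, in reverse order.

The total length is $O(S(S+J))=O(S^22^{q/2})$. □

### A.2 Producing a majority of correct labels

While $x$ occupies $d$ registers, there is room for only $d+1$ labels. We therefore turn the registers holding $x$ into pointers to correct labels.

Fix distinct $\xi_0,\dots,\xi_d\in(0,\frac12)$. For $s\in[0,\frac12]^d$ put $J(s)=\{j:\xi_j\notin\{s_1,\dots,s_d\}\}$. Call a map from a compact subset of $\mathbb R^d$ to $\mathbb R^d$ *reachable* if it is a uniform limit of compositions of affine maps and gates on $\mathbb R^d$, with no bound on their number. Compositions and uniform limits of reachable maps are reachable.

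We use two published results.

- Every smooth embedding of a closed $d$-ball into $\mathbb R^d$ extends to a diffeomorphism of $\mathbb R^d$ (Palais, 1960, Theorem B and Corollary 2).
- Leaky-ReLU networks of width $d$ approximate every $C^2$ diffeomorphism of $\mathbb R^d$ on compact sets (Hwang, 2025, Lemma 4.1). Each of their layers consists of $d$ gates and affine maps.

**Lemma 16** (Pointers). *There is a reachable map $\mu:[0,\frac12]^d\to\mathbb R^d$ such that, for each $s$, at least $d+1-|J(s)|$ coordinates of $\mu(s)$ belong to $J(s)$.*

*Proof.* We first show that the map $E$ sending a vector to its $d$ elementary symmetric polynomials is reachable on compact sets. Gates can sort the vector, and an arbitrarily small translation then moves it into $U=\{a_1<\dots<a_d\}$. On $U$, the map $E$ is injective, and its Jacobian is a nonzero Vandermonde determinant. Since $U$ is diffeomorphic to $\mathbb R^d$, each compact subset lies in a smoothly embedded ball $\iota(\mathbb B)\subset U$. Extending both $\iota$ and $E\circ\iota$ shows that $E$ agrees there with a diffeomorphism of $\mathbb R^d$. So $E$ is reachable.

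For $0\le j\le d$ put
$$\lambda_j=\frac{\prod_i(\xi_j-s_i)}{\prod_{l\ne j}(\xi_j-\xi_l)}.$$
These numbers are affine in $E(s)$ and vanish for $j\notin J(s)$. By Lagrange interpolation of a monic polynomial, they sum to $1$. Define
$$t_j=\min\Big\{1,\ \max_{0\le i\le j}\sum_{l<i}\lambda_l\Big\},\qquad0\le j\le d+1.$$
Then $0=t_0\le\dots\le t_{d+1}=1$, and $t_j<t_{j+1}$ only if $j\in J(s)$. The map $s\mapsto(t_1,\dots,t_d)$ is reachable, because running maxima and clipping are gates.

Put $F_i=\sum_{l=1}^d\max\{t_l,i/d\}$ and $\mu_i=d(F_i-F_{i-1})$. We have $F_d=d$ and, uniformly,
$$F_i=\lim_{K\to\infty}\frac1K\log\prod_{l=1}^d\big(e^{Ki/d}+e^{Kt_l}\big).$$
For $i=0,\dots,d-1$, the expressions on the right are obtained from $t$ by coordinatewise exponentials, $E$, an affine map, and coordinatewise logarithms. Increasing functions are limits of chains, so $\mu$ is reachable.

The numbers $t_l$ take at most $|J(s)|-1$ distinct values in $(0,1)$. So at least $d+1-|J(s)|$ of the intervals $(\frac{i-1}d,\frac id)$ contain none of them. Such an interval lies in some $(t_j,t_{j+1})$, and then $\mu_i=j\in J(s)$. □

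Put $[a]=\sum_i(2N)^{i-1}a_i$, the concatenation of the binary digits of $a$. A register is *correct at $x$* if it equals $[a]$ for some $a\in\{0,\dots,N\}^d$ with $\|Nx-a\|\le1$.

**Lemma 17** (Labels). *Some map of gate cost $O(\log 2N)$ sends each $(x,0)$, $x\in[0,1]^d$, to a state in which at least $d+1$ of the first $2d+1$ registers are correct.*

*Proof.* By compactness there is $\omega>0$, depending only on $d$, with the following property. For every $s\in[0,\frac12]^d$ there is $s^0$ such that $\|\mu(s)-\mu(s^0)\|\le\frac18$, and $|s_i-\xi_j|\ge\omega$ for all $i$ and all $j\in J(s^0)$. We may assume that $\omega<\min_j\xi_j$ and that $1/\omega$ is an integer.

*The first $d+1$ labels.* Let $r$ be continuous, equal to $\lceil u\rceil$ where $\langle u\rangle\ge\omega$, and affine on the remaining intervals. Then $r(u)-u$ is $1$-periodic and piecewise affine, with breakpoints in $\omega\mathbb Z$. So it is a linear combination of the $1/\omega$ functions $\rho(\omega-\langle u-l\omega\rangle)$. On the relevant range, each of these is a chain of length $O(\log 2N)$. By Lemma 1 we can write
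$$c_j=\sum_i(2N)^{i-1}r(Nx_i-\xi_j)\in[0,V],\qquad V=(2N)^d,\quad0\le j\le d,$$
into $d+1$ empty registers.

*The pointers.* Replace $x_i$ in place by $s_i=\langle Nx_i\rangle$, and take $s^0$ as above. Since $\langle Nx_i-\xi_j\rangle\ge|s_i-\xi_j|$, the label $c_j$ is correct for $j\in J(s^0)$.

Apply to $s$ a fixed composition of gates within $\frac18$ of $\mu$. Then apply to each coordinate a fixed nondecreasing piecewise affine function equal to $j$ on $[j-\frac14,j+\frac14]$, for $0\le j\le d$. This costs $O(1)$. At least $d+1-|J(s^0)|$ of these $d$ registers now hold elements of $J(s^0)$.

*Following a pointer.* It remains to turn a register holding $\pi\in\{0,\dots,d\}$ into $c_\pi$. First replace it by $u=6V\pi+c_0$. For $j=1,\dots,d$, put $\theta=6V(j-\frac12)$ and apply the gates
$$u\leftarrow u+\rho(u-\theta),\qquad u\leftarrow u-\tfrac12\rho\big(u-\theta-2(c_j-c_{j-1})\big).$$
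Together they add $c_j-c_{j-1}$ if $\pi\ge j$, and do nothing otherwise. At the end $u=6V\pi+c_\pi$, and $6V\langle u/(6V)\rangle=c_\pi$. □

### A.3 From labels to outputs

*Proof of Theorem 2.* Apply Lemma 17, and let $\mathcal G$ be the set of correct registers. Put $Q=4B$. By Lemma 15, for each $j\le2d+1$ a chain of length $O(S^2(S+T))$ maps every label $[a]$ to
$$\frac1B\Big(g_j(a)+\sum_{l=1}^m g_l(a)Q^{-l}\Big)\in[0,2].$$
Indeed, up to a fixed scale this number is a concatenation of output digits, which takes $O(S)$ further bits and instructions. Apply this chain to register $j$ and clip the result to $[0,2]$. For $j\in\mathcal G$ and all $i\le m$, summing the geometric tails gives
$$|z_j-G_j(x)|\le\frac4B,\qquad\Big\langle BQ^{i-1}z_j-\frac{G_i(x)}4\Big\rangle\le\frac3{4B}+\frac B{Q(Q-1)}\le\frac1B.$$

For $i=1,\dots,m$, apply Lemma 3 with $R=BQ^{i-1}$ and $\delta=1/B$. Its hypotheses hold with $\theta=G_i(x)$. They persist from one application to the next, because by (b) the registers in $\mathcal G$ never change, and by (a) the other voting registers stay in $[0,2]$. By (c), each register $i\notin\mathcal G$ ends within $(8d+12)/B$ of $G_i(x)$. By Lemma 1, the votes have gate cost $O(S)$. □

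## B Proofs of the lower bound

*Proof of Lemma 5.* Pad all hidden layers to width $k$. Perturb the affine maps after the first so that they are invertible. The image of the first affine map lies in a hyperplane, so it misses two open half-spaces with dense union. Invertible affine maps preserve the property in question.

Suppose that a set $X$ misses open convex sets $V_1,\dots,V_q$ with dense union. Then $\rho(X)$ misses the sets $V_i\cap(0,\infty)^k$ and the $k$ half-spaces $\{z_j<0\}$. These again have dense union. So each layer adds at most $k$ sets. □

*Proof of Lemma 6.* Let $\mathcal T$ be the set of tuples $(v_0,\dots,v_{k-d})$ in $[-1,1]^k$ in which each $v_i$, $i\ge1$, has distance at least $\lambda$ from the affine span of its predecessors. This set is compact. If $V\cap[-1,1]^k$ is not within $\lambda$ of a flat, a greedy choice finds such a tuple in $V$.

For a tuple in $\mathcal T$, choose an affine map $\pi:[0,1]^d\to\mathbb R^k$ that sends the center of the cube to the barycenter of the simplex and spans a complementary direction. With $b$ ranging over barycentric coordinates, the map
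$$(x,b)\mapsto\pi(x)-\sum_ib_iv_i$$
is an affine homeomorphism onto a convex body containing a ball of some radius $2\eta$ about $0$. By Brouwer's theorem, every continuous map within $2\eta$ of it has a zero. So every continuous map within $\eta$ of $\pi$ meets every simplex whose vertices are within $\eta$ of the $v_i$.

Finitely many of these neighborhoods cover $\mathcal T$. Let $g$ be a Lipschitz map that reproduces the corresponding maps $\pi$ on disjoint subcubes, and take the least of the numbers $\eta$. Every continuous map within $\eta$ of $g$ then meets every simplex from $\mathcal T$, so $V$ contains no such tuple. □

*Proof of Theorem 7.* For a large integer $b$ put $P=b^d$, $s=1/(4b)$ and $\lambda=s^\alpha\le\frac12$.

*Random centers.* Choose $y_1,\dots,y_P$ independently and uniformly in $[-\frac12,\frac12]^k$. Inside this cube, the $(k+2)\lambda$-neighborhood of any flat lies in the $(k+3)\lambda$-neighborhood of one of $\lambda^{-O(1)}$ fixed flats. Each of the latter meets the cube in volume $O(\lambda^{d+1})$. By the Chernoff bound and a union bound, for some choice of the points every flat is within $(k+2)\lambda$ of at most
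$$q=O\big(P\lambda^{d+1}+\log(1/\lambda)\big)$$
of them. After a small perturbation the $y_i$ are rational, and the same holds with $(k+1)\lambda$. Since $P=4^{-d}\lambda^{-d/\alpha}$, we can fix $b$ so large that $q\le P\lambda^\gamma$.

*The target.* Take $g$ and $\eta$ from Lemma 6 for this $\lambda$. Inside the open unit cube choose disjoint closed cubes $I_0,\dots,I_P$ of side $s$, centered in different cells of the grid of mesh $2s$. Let $\chi_i:[0,1]^d\to I_i$ be the homotheties.

Let $f_0$ be a Lipschitz map that vanishes outside the unit cube, equals $y_i$ on $I_i$ for $i\ge1$, and satisfies $f_0\circ\chi_0=g$. For a word $\mathbf i=i_1\dots i_j$ over $\{1,\dots,P\}$, write $\chi_{\mathbf i}=\chi_{i_1}\circ\dots\circ\chi_{i_j}$. Define
$$f=\sum_{\mathbf i}\lambda^{|\mathbf i|}f_0\circ\chi_{\mathbf i}^{-1},$$
where the empty word is included.

Terms of equal length have disjoint supports, and on the support of a term all shorter terms are constant. So the sum over $|\mathbf i|\le j$ is $O((\lambda/s)^j)$-Lipschitz, and the remainder is $O(\lambda^j)$. Taking $s^{j+1}<\|x-x'\|\le s^j$ shows that $f$ is $\alpha$-Hölder. A rescaling of its values, which changes only the constant $c$, puts it in $\mathcal H^\alpha$. On the unit cube,
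$$f\circ\chi_0=g,\qquad f\circ\chi_{\mathbf i}=y_{\mathbf i}+\lambda^jf,\qquad y_{\mathbf i}=\sum_{l=1}^j\lambda^{l-1}y_{i_l}.\tag{4}$$
The boxes $B_{\mathbf i}=y_{\mathbf i}+\lambda^j[-1,1]^k$ satisfy $B_{\mathbf ii}\subset B_{\mathbf i}$.

*Counting holes.* Let a network of width at most $k$ and depth $L$ be within $\varepsilon$ of $f$. Take a map $F$ from Lemma 5 within $2\varepsilon$ of $f$, and let $V$ be one of the convex sets it misses. Let $J$ be the largest integer with $2\varepsilon\le\eta\lambda^J$.

For a word of length $j<J$, (4) shows that $\lambda^{-j}(F\circ\chi_{\mathbf i}\circ\chi_0-y_{\mathbf i})$ is within $\eta$ of $g$. By Lemma 6, the set $\lambda^{-j}\big((V\cap B_{\mathbf i})-y_{\mathbf i}\big)$ is within $\lambda$ of a flat. If $V$ meets $B_{\mathbf ii}$, then $y_i$ is within $(1+\sqrt k)\lambda$ of this flat. So $V$ meets at most $q$ of the boxes $B_{\mathbf ii}$.

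By induction, $V$ meets $B_{\mathbf i}$ for at most $q^J$ of the $P^J$ words of length $J$. Every box meets one of the convex sets, because their union is dense. Therefore
$$kL+2\ge(P/q)^J\ge\lambda^{-\gamma J}\ge\Big(\frac{\lambda\eta}{2\varepsilon}\Big)^{\gamma}.\qquad\square$$

*Proof of Remark 8.* For $\alpha=1$, the number $\lambda$ is rational. After halving $\eta$, the conclusion of Lemma 6 holds for all maps close enough to $g$. So we may take $f_0$ piecewise affine with rational data. To evaluate $f(x)$, return $f_0(x)$ unless $x\in I_i$ for some $i\ge1$. In that case use $f(x)=y_i+\lambda f(\chi_i^{-1}x)$. Truncating this recursion after $O(\log(1/\varepsilon))$ rounds gives error $\varepsilon$. For inputs with $O(\log(1/\varepsilon))$ digits, this takes polylogarithmic time and memory. □
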